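# A Short Proof of the Risk Ratio Bounds for $l_0$ and $l_1$ Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Lin, Ungar, Foster and Stine (2015) compared $l_0$ and $l_1$ penalized regression under an orthogonal design. Their main result is a pair of minimax bounds: a suitably tuned $l_0$ estimate nearly matches a given $l_1$ estimate at every parameter value, whereas no $l_1$ estimate comes close to matching an $l_0$ estimate with a large cutoff. We derive both bounds, with explicit constants, from one elementary lemma. The proof compares the two errors before taking expectations, so it needs no formula for either risk function and no asymptotic expansion. A variant of the argument gives the exponential bound that those authors conjectured.

## 1 Introduction

Sparse regressions are commonly fit by penalizing either the number of nonzero coefficients (Akaike, 1974; Schwarz, 1978; Foster and George, 1994) or the sum of their absolute values (Tibshirani, 1996). With orthogonal features the two methods become hard and soft thresholding. These rules have been studied through oracle inequalities (Donoho and Johnstone, 1994), exact bias and variance formulas (Bruce and Gao, 1996), minimax regret (Droge, 1998), and higher-order minimax risk (Guo, Weng and Maleki, 2022). Johnson et al. (2015), following an earlier manuscript by Lin, Foster and Ungar, measure each rule directly against the other at the same parameter value.

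The setting is the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I_n),$$

with $p$ features. The $l_0$ and $l_1$ estimates minimize, respectively,

$$\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_0\sum_{i=1}^p I_{\{\beta_i\ne0\}}\qquad\text{and}\qquad \|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_1\sum_{i=1}^p|\beta_i|,$$

and an estimate is judged by its predictive risk

$$R(\boldsymbol\beta,\hat{\boldsymbol\beta})=\mathbb E_{\boldsymbol\beta}\|\mathbf X\hat{\boldsymbol\beta}-\mathbf X\boldsymbol\beta\|^2 .$$

We give a short proof of both halves of the main result of Johnson et al. (2015):

- However the $l_1$ penalty is tuned, the worst-case ratio of $l_1$ risk to $l_0$ risk grows at least linearly in the $l_0$ cutoff (Theorem 1).
- The $l_0$ penalty can be tuned so that the worst-case ratio of $l_0$ risk to $l_1$ risk exceeds one by at most a constant divided by the $l_1$ cutoff (Theorem 2).

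Section 2 states the theorems, explains the idea, and relates it to the original argument. Appendix A contains the complete proof. Appendix B, which that proof does not use, treats the sharper rates conjectured by Johnson et al.

## 2 Risk Ratio Bounds

As in Johnson et al. (2015), the design is orthogonal and normalized so that $\mathbf X'\mathbf X=\mathbf I$ and $\sigma=1$. The least squares estimates $\hat\beta_i$ are then independent $N(\beta_i,1)$ variables. The penalized estimates have coordinates

$$\hat\beta_{l_0,i}(\gamma_0)=\hat\beta_i\,I_{\{|\hat\beta_i|>\gamma_0\}},\qquad \hat\beta_{l_1,i}(\gamma_1)=\operatorname{sign}(\hat\beta_i)\,(|\hat\beta_i|-\gamma_1)_+,$$

with cutoffs $\gamma_0=\sqrt{\lambda_0}$ and $\gamma_1=\lambda_1/2$. Below, $p$ is arbitrary, suprema run over $\mathbb R^p$, and infima run over nonnegative cutoffs.

### 2.1 $l_0$ can match $l_1$, but $l_1$ cannot match $l_0$

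The following are Theorems 1 and 2 of Johnson et al. (2015), with values supplied for the constants.

**Theorem 1.** *With $C_1=-2$, every $\gamma_0\ge0$ satisfies*

$$\inf_{\gamma_1}\sup_{\boldsymbol\beta}\frac{R(\boldsymbol\beta,\hat{\boldsymbol\beta}_{l_1}(\gamma_1))}{R(\boldsymbol\beta,\hat{\boldsymbol\beta}_{l_0}(\gamma_0))}\ \ge\ C_1+\gamma_0 .$$

For comparison, the expression defining $C_1$ in the original proof evaluates to about $-5.16$.

**Theorem 2.** *With $C_2=1000$, every $\gamma_1\ge0$ satisfies*

$$\inf_{\gamma_0}\sup_{\boldsymbol\beta}\frac{R(\boldsymbol\beta,\hat{\boldsymbol\beta}_{l_0}(\gamma_0))}{R(\boldsymbol\beta,\hat{\boldsymbol\beta}_{l_1}(\gamma_1))}\ \le\ 1+C_2\gamma_1^{-1}.$$

The right side is read as $+\infty$ at $\gamma_1=0$. We have not optimized $C_2$. The proof also shows that the left side is bounded uniformly in $\gamma_1$.

Johnson et al. conjectured that the two bounds could be improved to $1+C_3\gamma_0^r$ with $r>1$, and to $1+C_4\gamma_1e^{-C_5\gamma_1}$. Our method gives the first with $r=2$ for large $\gamma_0$, and the second in full.

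**Theorem 3.**

(a) *For all sufficiently large $\gamma_0$, the bound in Theorem 1 can be replaced by $1+(\gamma_0-2)^2$.*

(b) *For all sufficiently large $\gamma_1$, the bound in Theorem 2 can be replaced by $1+e^{-\gamma_1^2/300}$. For all $\gamma_1\ge0$, it can be replaced by $1+C_4\gamma_1e^{-\gamma_1}$, where $C_4$ is an absolute constant.*

### 2.2 A fixed gap between the cutoffs is enough

Both main theorems rest on one observation. Whatever the signal, the $l_1$ estimate errs by more than one unit whenever the noise exceeds $\gamma_1+1$ in absolute value. The normal density falls so quickly that this loss outweighs all the squared noise beyond $\gamma_1+2$ by a factor of at least $\gamma_1$.

For Theorem 1, it follows that $l_1$ does badly at zero unless $\gamma_1\ge\gamma_0-2$. In that case its bias makes it do badly on large signals.

For Theorem 2, it follows that the cutoff $\gamma_0=\gamma_1+3$ admits very little noise when the signal is small. The extra unit allows for signals of size up to one. When the signal is large, the $l_1$ error is already of order $\gamma_1$, and a gap of three units changes it only by a relative amount of order $1/\gamma_1$.

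### 2.3 The risks need not be computed

The original proofs start from closed forms for the two risks. Theorem 1 is then obtained from Gaussian tail series, and Theorem 2 from a Taylor expansion in $\gamma_0-\gamma_1$ together with estimates on three ranges of $\beta$. Those ranges use three different cutoffs: $\gamma_0=\infty$, $\gamma_1+1/(2\gamma_1)$ and $\gamma_1$. As written in the arXiv version, the argument therefore addresses $\sup_\beta\inf_{\gamma_0}$ rather than $\inf_{\gamma_0}\sup_\beta$. Our cutoff depends on $\gamma_1$ alone, as the statement requires.

We keep several ideas from Johnson et al.: reducing to one coordinate, testing Theorem 1 at $\beta=0$ and $\beta\to\infty$, and using least squares when $\gamma_1$ is bounded. The scale $4\log(\gamma_1)/\gamma_1$ in Appendix B comes from their Figure 2. Lower bounds on the soft thresholding risk like those in Lemma 1 are standard (see Johnstone, 2019, Chapter 8), and we prove the ones we need.

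## 3 Conclusion

The asymmetry between $l_0$ and $l_1$ regularization under an orthogonal design follows from two facts. The $l_1$ estimate carries a bias comparable to its cutoff on large signals, and a unit shift changes a Gaussian tail by an exponential factor. Raising the $l_0$ cutoff a fixed distance above the $l_1$ cutoff therefore removes nearly all the cost of false inclusions, at a price that is small beside the $l_1$ bias.

# Appendices

## A Risk Ratio Proofs

Each risk is a sum of positive one-coordinate risks. A ratio of such sums is at most the largest ratio of corresponding terms, with equality when all the $\beta_i$ coincide. So the suprema do not depend on $p$, and we take $p=1$. By symmetry we may assume $\beta\ge0$.

Let $Z$ be standard normal with density $\phi$, and put

$$Y=\beta+Z,\qquad h=Y I_{\{|Y|>\gamma_0\}},\qquad s=\operatorname{sign}(Y)(|Y|-\gamma_1)_+,$$

$$R_0=\mathbb E(h-\beta)^2,\qquad R_1=\mathbb E(s-\beta)^2,\qquad T(t)=\mathbb E\big[Z^2I_{\{|Z|>t\}}\big].$$

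**Lemma 1.** *For all $\beta,\gamma_1\ge0$ and $t\ge\gamma_1+2$,*

$$R_1\ \ge\ \tfrac12\min(\beta,\gamma_1)^2, \tag{1}$$

$$R_1\ \ge\ t^{-2}e^{t-1/2}\,T(t)\ \ge\ (t-2)\,T(t). \tag{2}$$

*Proof.* With probability $1/2$ we have $Z\le0$, and then $s\le(\beta-\gamma_1)_+=\beta-\min(\beta,\gamma_1)$. This gives (1).

Since $|s-Y|\le\gamma_1$, we have $|s-\beta|\ge|Z|-\gamma_1>1$ whenever $|Z|>t-1$. Hence

$$R_1\ \ge\ \mathbb P(|Z|>t-1)=2\int_t^\infty\phi(z-1)\,dz=2\int_t^\infty e^{z-1/2}\phi(z)\,dz\ \ge\ t^{-2}e^{t-1/2}\,T(t),$$

because $z^{-2}e^z$ increases for $z\ge2$. Finally, the maximum of $(t-2)t^2e^{1/2-t}$ over $t\ge2$ occurs at $t=4$ and equals $32e^{-7/2}<1$. ∎

*Proof of Theorem 1.* Suppose $\gamma_1\le\gamma_0-2$. At $\beta=0$ we have $R_0=T(\gamma_0)$, so (2) with $t=\gamma_0$ gives $R_1/R_0\ge\gamma_0-2$.

Suppose instead that $\gamma_1>\gamma_0-2$, and let $\beta\to\infty$. Then $h-\beta\to Z$ and $s-\beta\to Z-\gamma_1$, and both errors are bounded in absolute value by $|Z|+\gamma_0+\gamma_1$. By dominated convergence,

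$$R_1/R_0\to1+\gamma_1^2>\gamma_1>\gamma_0-2. \qquad ∎$$

*Proof of Theorem 2.* If $\gamma_1\le2$, take $\gamma_0=0$, so that $R_0=1$. By (2), $R_1\ge2T(4)\ge16\phi(4)>1/500$. Thus $R_0/R_1\le500\le1000/\gamma_1$.

If $\gamma_1>2$, take $\gamma_0=\gamma_1+3$.

*Case 1: $\beta\ge\gamma_1/2$.* Either $h-\beta=Z$, or else $h=0$ and $|s|\le3$. In both events

$$|h-\beta|\le|s-\beta|+3+|Z|.$$

The triangle inequality in $L^2$ gives $\sqrt{R_0}\le\sqrt{R_1}+4$, and (1) gives $\sqrt{R_1}\ge\gamma_1/3$. Therefore

$$R_0/R_1\le(1+12/\gamma_1)^2\le1+96/\gamma_1 .$$

*Case 2: $\beta<\gamma_1/2$.* Here

$$(h-\beta)^2\le(s-\beta)^2+\beta^2Z^2I_{\{|Z|>\gamma_1/2\}}+Z^2I_{\{|Z|>\gamma_1+2\}}. \tag{3}$$

Indeed, if $|Z|\le\gamma_1/2$, then $h=s=0$. Otherwise $|Z|>1$, and the left side is $\beta^2$ or $Z^2$ according as $|Y|\le\gamma_0$ or $|Y|>\gamma_0$. The middle term covers it unless $|Y|>\gamma_0$ and $\beta<1$. In that event $|Z|>\gamma_1+2$, and the last term covers it.

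Take expectations in (3). By Lemma 1, $\beta^2\le2R_1$ and $T(\gamma_1+2)\le R_1/\gamma_1$. Since $T(t)\le\mathbb EZ^4/t^2=3/t^2$,

$$R_0/R_1\le1+2T(\gamma_1/2)+1/\gamma_1\le1+13/\gamma_1 . \qquad ∎$$

## B The Conjectured Rates

We keep the notation of Appendix A.

*Proof of Theorem 3(a).* For $\gamma_0\ge2$, the proof of Theorem 1, using the first inequality in (2), gives the lower bound

$$\min\big\{\gamma_0^{-2}e^{\gamma_0-1/2},\ 1+(\gamma_0-2)^2\big\}.$$

For large $\gamma_0$ the second entry is the smaller. ∎

*Proof of Theorem 3(b).* Write $\gamma=\gamma_1$, replace the unit shift by $\delta=4\log(\gamma)/\gamma$, and take $\gamma_0=\gamma+3\delta$. Until the last paragraph, $\gamma$ exceeds a sufficiently large absolute constant. In particular, $\delta\le1$ and $\delta\gamma\ge2$.

*Case 1: $\beta\le\delta$.* From the definitions and $|s-\beta|\ge|Z|-\gamma$,

$$R_0\le\beta^2+T(\gamma+2\delta),\qquad R_1\ge\beta^2\,\mathbb P(|Z|\le\gamma-1)+\delta^2\,\mathbb P(|Z|>\gamma+\delta).$$

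The function $z^{-2}e^{\delta z}$ increases for $z\ge\gamma$, so on that range

$$\frac{\phi(z-\delta)}{z^2\phi(z)}=\frac{e^{\delta z-\delta^2/2}}{z^2}\ge e^{-1/2}\gamma^2\ge\delta^{-2}.$$

Integrating $z^2\phi(z)\le\delta^2\phi(z-\delta)$ over $z>\gamma+2\delta$ gives $T(\gamma+2\delta)\le\delta^2\,\mathbb P(|Z|>\gamma+\delta)$. Hence

$$R_0/R_1\le1/\mathbb P(|Z|\le\gamma-1). \tag{4}$$

*Case 2: $\beta>\delta$.* Let $D=(h-\beta)^2-(s-\beta)^2$. Then

$$\begin{aligned}
D&=0 &&\text{if } |Y|\le\gamma,\\
D&=2\beta s-s^2\le6\delta(\gamma_0+|Z|) &&\text{if } \gamma<|Y|\le\gamma_0,\\
D&\le2\gamma|Z|-\gamma^2 &&\text{if } |Y|>\gamma_0.
\end{aligned}$$

If $|Z|\le\gamma/4$, then $Y>-\gamma$, and these three bounds are at most $0$, $\gamma/2$ and $-\gamma^2/2$, respectively. If $|Z|>\gamma/4$, each is at most $Z^2$, and $\gamma^2/2\le8Z^2$. So in all events

$$D\le\frac\gamma2\Big(I_{\{Y>\gamma\}}-\gamma I_{\{Y>\gamma_0\}}\Big)+9Z^2I_{\{|Z|>\gamma/4\}}. \tag{5}$$

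For $z\le\gamma/12$ we have $\phi(z-3\delta)\le e^{3\delta z}\phi(z)\le\gamma\phi(z)$. Therefore

$$\mathbb P(Y>\gamma)=\int_{\gamma_0-\beta}^\infty\phi(z-3\delta)\,dz\le\gamma\,\mathbb P(Y>\gamma_0)+\mathbb P(Z>\gamma/12-3\delta).$$

Take expectations in (5), and use $R_1\ge\delta^2/2$ from (1):

$$R_0/R_1\le1+\delta^{-2}\big[\gamma\,\mathbb P(Z>\gamma/12-3\delta)+18\,T(\gamma/4)\big]. \tag{6}$$

Both $\mathbb P(Z>t)$ and $T(t)$ equal $e^{-(1+o(1))t^2/2}$ as $t\to\infty$. The right sides of (4) and (6), which do not involve $\beta$, are thus at most $1+e^{-(1+o(1))\gamma^2/288}$. This proves the first assertion.

For large $\gamma$, the second assertion follows from the first. For $\gamma\le1/2$, take $\gamma_0=0$. Then $|Z|\le|s-\beta|+\gamma$ gives $\sqrt{R_1}\ge1-\gamma$, so $R_0/R_1\le(1-\gamma)^{-2}\le1+6\gamma$. The remaining values of $\gamma$ lie in a compact subinterval of $(0,\infty)$, where Theorem 2 applies. A sufficiently large $C_4$ covers all three ranges. ∎

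## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control* 19, 716–723.

Bruce, A. G. and Gao, H.-Y. (1996). Understanding WaveShrink: variance and bias estimation. *Biometrika* 83, 727–745.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Droge, B. (1998). Minimax regret analysis of orthogonal series regression estimation: selection versus shrinkage. *Biometrika* 85, 631–643.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Annals of Statistics* 22, 1947–1975.

Guo, Y., Weng, H. and Maleki, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

Johnson, K. D., Lin, D., Ungar, L. H., Foster, D. P. and Stine, R. A. (2015). A risk ratio comparison of $l_0$ and $l_1$ penalized regression. arXiv:1510.06319.

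Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

Lin, D., Foster, D. P. and Ungar, L. H. (n.d.). A risk ratio comparison of L0 and L1 penalized regression. Manuscript, University of Pennsylvania.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6, 461–464.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* 58, 267–288.
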